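\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Single module identifiability by tuning\\ in linear dynamic networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A module in a fully measured linear dynamic network can fail the path-based test for generic identifiability and still be identifiable when other modules, such as controllers, take special values. We determine when such values exist. An arbitrary set of modules is tunable, subject to being nonzero and to lower bounds on their delays. The other modules are generic with prescribed delays, and every loop contains a delay. A necessary and sufficient condition is given in terms of arrival times and disjoint paths. It can be checked in time polynomial in the number of nodes and the largest delay. When it holds, a causal tuning enforces the rank condition for identifiability for almost all values of the other modules, and a stable tuning does so for a nonempty open set of values. For acyclic networks with all modules tunable, making two modules identifiable at once is NP-complete, and for three modules the problem is $\exists\R$-complete.
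\end{abstract}

\section{Introduction}
Engineered networks consist partly of physical components and partly of components that are designed, such as controllers and compensators. Both kinds appear as modules in a linear dynamic network \cite{VdH13}. Before a module is estimated from data, one needs to know whether the data can determine it. This is the subject of network identifiability \cite{GW08,WVD18a}.

Weerts, Van den Hof and Dankers \cite{WVD18} characterized identifiability of a single module by a rank condition. They also gave a disjoint-path test that is valid for almost all module values, in the spirit of \cite{HGB19}. Later work covers partial measurement \cite{SCV23}, allocation of excitation signals \cite{CSV22}, and algebraic tests that accommodate known modules \cite{HGA26}. Graph conditions for identifiability at \emph{all} nonzero module values are given in \cite{WTC20}.

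In this literature special module values are a threat to identifiability. For a whole network or a whole row they can be nothing else, because full row rank at one point implies full row rank generically. The single module condition of \cite{WVD18} is different. It compares two ranks, and it can become true when one of them drops. This leads to a question that appears not to have been studied: \emph{if a module fails the path test, can the designed modules be tuned so that it becomes identifiable, without adding an excitation or removing a link?}

It is classical that switching between several controllers can restore identifiability \cite{SLG76}. Here there is one time-invariant tuning, and the model order is not bounded. The closest results concern disturbance decoupling for structured systems \cite{CDP91,Wou91,DCW03}. Those graph conditions deal with a centralized controller and prescribed disturbances. In our problem the tunable modules form an arbitrary pattern, and the combination of excitations to be decoupled is itself unknown.

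We answer the question for fully measured networks with a delay in every loop, where the modules that cannot be tuned are generic with prescribed delays. First, we give a necessary and sufficient graph condition for a causal tuning to enforce the rank condition. The same condition decides whether a stable tuning exists on a nonempty open set of plants. Secondly, we give an algorithm for the condition that is polynomial for bounded delays. Thirdly, we show that this tractability is particular to a single module.

Several techniques are borrowed. Passing to leading coefficients on a graph of tight edges is the idea of combinatorial relaxation \cite{Mur00}. The algorithm raises labels as is done for energy games \cite{BCD11}, and the link between min-plus inequalities and games is taken from \cite{AGG12}.

Section \ref{sec:pre} recalls the setting and Section \ref{sec:tun} formulates the problem. The condition and the algorithm follow in Section \ref{sec:path}, and their limits are discussed in Section \ref{sec:disc}.

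\section{Preliminaries}\label{sec:pre}
\subsection{Network setup}
As in \cite{VdH13,WVD18}, measured node signals $w_1,\ldots,w_L$ satisfy
\begin{equation}
w=Gw+Rr+He,
\end{equation}
with known excitations $r$ and white noise $e$. The matrix $G$ has zero diagonal, and its entries, the \emph{modules}, are proper real rational functions of $z$. A module $G_{vu}$ corresponds to an edge $u\to v$. We call $G$ \emph{stable} if all modules and $(I-G)^{-1}$ are proper with poles in the open unit disc. The network transfer function is
\[
T=(I-G)^{-1}\begin{bmatrix}R&H\end{bmatrix}.
\]

The module of interest is $G_{ji}$. Let $\Y$ be the set of nodes that enter $w_j$ through a parameterized module, with $i\in\Y$, and put $\bar\Y=\Y\setminus\{i\}$. Let $\U$ be the set of external signals that do not enter $w_j$ through a parameterized transfer function. We assume that each signal in $\U$ enters one node, through a nonzero filter. These nodes are called \emph{excited} and form the set $\X$. A signal that enters several nodes through generic or tunable filters can be represented as an additional excited node.

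\subsection{Identifiability}
Module $G_{ji}$ is \emph{identifiable at} a given model if every model in the model set with the same $T$ has the same $G_{ji}$. We use the model sets of \cite{WVD18}. Their parameterized entries vary independently and have no order bound. Either all modules are strictly proper, or there are no algebraic loops and the covariance of $e$ is diagonal.

\begin{proposition}[Theorem 2 of \cite{WVD18}]
Let $\check T$ be the submatrix of $T$ with rows $\Y$ and columns $\U$, and let $\check T_{-i}$ be $\check T$ without row $i$. Then $G_{ji}$ is identifiable at a model if and only if, at that model,
\begin{equation}\label{eq:rank}
\operatorname{rank}\check T>\operatorname{rank}\check T_{-i}.
\end{equation}
\hfill$\Box$
\end{proposition}

Condition \eqref{eq:rank} says that some combination of the columns of $\check T$ is nonzero in row $i$ only. Equivalently, there is a vector $w\in\R(z)^L$ with
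\begin{align}
&w_v=\textstyle\sum_u G_{vu}w_u\quad\text{for all }v\notin\X,\label{eq:node}\\
&w_i\ne0,\qquad w_k=0\quad\text{for all }k\in\bar\Y.\label{eq:iso}
\end{align}
We call such a vector an \emph{isolating signal}.

\section{Extension to tunable networks}\label{sec:tun}
The following example adds one node to Example 1 of \cite{WVD18}.

\begin{example}\label{ex:1}
Let $w_1=r_1$, $w_2=r_2$ and
\begin{align*}
w_5&=G_{52}w_2,\qquad w_3=G_{32}w_2+G_{35}w_5,\\
w_4&=G_{41}w_1+G_{42}w_2+G_{43}w_3,
\end{align*}
with all modules parameterized. For $j=4$,
\[
\check T=\begin{bmatrix}1&0\\0&1\\0&G_{32}+G_{35}G_{52}\end{bmatrix}.
\]
Hence $G_{42}$ is not generically identifiable. It is identifiable exactly when $G_{52}$ is the feedforward compensator $-G_{32}/G_{35}$. Whether this compensator is causal depends on the delays of $G_{32}$ and $G_{35}$.\hfill$\Box$
\end{example}

A useful tuning need not make any transfer function vanish. If $\check T$ has three rows and two columns, it suffices to make the two rows of $\check T_{-i}$ parallel to each other but not to row $i$.

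To treat all such mechanisms together, let the \emph{delay} $\delta(f)$ of a rational function be the degree of its denominator minus that of its numerator, with $\delta(0)=\infty$. Partition the edges into \emph{plant edges} and \emph{tunable edges}. Each edge $u\to v$ carries an integer $d_{vu}\ge0$, and $D$ is the largest of these integers. Throughout the paper, \emph{the sum of the $d_{vu}$ along every directed cycle is positive}.

\begin{definition}[plant and tuning]
A \emph{plant} $P$ assigns to each plant edge a rational function with $\delta(P_{vu})=d_{vu}$. A \emph{tuning} $C$ assigns to each tunable edge a nonzero rational function with $\delta(C_{vu})\ge d_{vu}$. All other entries are zero, and $G=P+C$. A plant is called stable if its entries are stable, and a tuning is called stable if $G$ is stable.\hfill$\Box$
\end{definition}

The matrix $G(\infty)$ is nilpotent, so every tuning gives a well-posed network without algebraic loops. A tunable module may be either known or parameterized in the model set. This only affects $\Y$.

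The exceptional plants can be named explicitly. The \emph{term rank} of a matrix is the largest number of nonzero entries in distinct rows and columns.

\begin{definition}[regular plant]
Let $p_{vu}=\lim_{z\to\infty}z^{d_{vu}}P_{vu}(z)$ on plant edges, and $p_{vu}=0$ elsewhere. The plant is \emph{regular} if every matrix obtained from $I-p$ by replacing entries with zeros has rank equal to its term rank.\hfill$\Box$
\end{definition}

In a minor of such a matrix, different nonzero terms are different monomials in the $p_{vu}$. So a plant is regular whenever its leading coefficients avoid a proper algebraic set. This is our meaning of \emph{almost all plants}.

\section{Path-based tuning conditions}\label{sec:path}
The condition describes when each node first responds in an isolating signal. A \emph{labelling} gives each node a time $t_v\in\{0,1,2,\ldots\}\cup\{\infty\}$. Nodes with a finite label are \emph{active} and form the set $\A$. For $v\notin\X$ define
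\begin{align*}
a_v&=\min\Big(t_v,\ \min_{u\to v\text{ plant}}(t_u+d_{vu})\Big),\\
b_v&=\min_{u\to v\text{ tunable}}(t_u+d_{vu}),
\end{align*}
where an empty minimum is $\infty$. Thus $a_v$ is the first time at which an untunable term appears in equation \eqref{eq:node} for $v$, and $b_v$ is the first time at which a tunable module can act there.

If $a_v<\infty$, let $N(v)$ be the set of nodes that attain it. It consists of $v$ if $t_v=a_v$, and of the tails $u$ of plant edges with $t_u+d_{vu}=a_v$. For a set $S$ write $N(S)=\bigcup_{v\in S}N(v)$. A node $v\notin\X$ is \emph{constrained} if $a_v<b_v$, and $\Q$ is the set of constrained nodes.

\begin{definition}[schedule]
A \emph{schedule} is a labelling with the following properties.
\begin{itemize}
\item[S1.] $t_i<\infty$, and $t_k=\infty$ for all $k\in\bar\Y$.
\item[S2.] $|N(S)|>|S|$ for every nonempty $S\subseteq\Q$.
\item[S3.] No node $v\notin\X$ with $a_v=\infty$ receives exactly one tunable edge from an active node.\hfill$\Box$
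\end{itemize}
\end{definition}

\begin{theorem}\label{thm:main}
\hspace{1em}
\begin{enumerate}
\item If no schedule exists, then \eqref{eq:rank} fails for every regular plant and every tuning.
\item If a schedule exists, then every regular plant has a tuning, not necessarily stable, for which \eqref{eq:rank} holds.
\item If a schedule exists, $P$ is regular and $\lambda>0$ is large enough, then $P(\lambda z)$ is stable, and every stable plant sufficiently close to it in the $H_\infty$ norm has a stable tuning at which $G_{ji}$ is identifiable.\hfill$\Box$
\end{enumerate}
\end{theorem}

All proofs are in the appendix. By parts 1) and 3), a schedule exists if and only if the set of stable plants that can be stably tuned for identifiability has an interior point.

Condition S2 can be read as a statement about paths. Given a labelling, form the \emph{timed graph} as follows.
\begin{itemize}
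\item Its vertices are the active nodes, together with a new \emph{terminal} $v^-$ for each $v\in\Q$ with $a_v<t_v$.
\item Nodes $v\in\Q$ with $a_v=t_v$ are \emph{transit nodes}. All other active nodes are \emph{sources}.
\item For $v\in\Q$ and $u\in N(v)\setminus\{v\}$ there is an edge from $u$ to $v$ if $v$ is a transit node, and from $u$ to $v^-$ otherwise.
\end{itemize}

\begin{proposition}\label{prop:paths}
Condition S2 holds if and only if, for every active node $u$, the timed graph contains vertex-disjoint paths from sources to all terminals and to $u$. Paths of length zero are allowed.\hfill$\Box$
\end{proposition}

Each terminal is an early response that has to be cancelled, and each cancellation uses up one path. The remaining path plays the role of the surplus path in Proposition 3 of \cite{WVD18}. A node that a tunable module reaches in time serves as a source, although it is not excited.

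\begin{example}[Example \ref{ex:1} continued]
Let only $G_{52}$ be tunable and take $i=2$. Then $t_1=t_3=\infty$ and $t_2<\infty$. Node $3$ is constrained, so S2 requires $N(3)=\{2,5\}$, that is, $t_5+d_{35}=t_2+d_{32}$. Since $N(5)=\{5\}$, node $5$ must not be constrained, so $t_5\ge t_2+d_{52}$. With $t_4=t_2+d_{42}$ the other requirements are met. Hence a schedule exists exactly when
\[
d_{32}\ge d_{35}+d_{52}.
\]
If $G_{35}$ has a zero outside the unit disc that $G_{32}$ does not share, the only suitable tuning is unstable. So part 3) of Theorem \ref{thm:main} cannot be extended to almost all stable plants.\hfill$\Box$
\end{example}

A schedule can be found without searching. Put $\bar t=(L-1)(D+1)$. Start with $t_k=\infty$ on $\bar\Y$ and $t_v=0$ elsewhere, and apply the following rules in any order until neither applies.
\begin{itemize}
\item[R1.] If $S$ is an inclusion-minimal set violating S2, add one to the labels in $N(S)$. Replace labels above $\bar t$ by $\infty$.
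\item[R2.] If $v$ violates S3 through the tunable edge $u\to v$, set $t_u=\infty$.
\end{itemize}

\begin{theorem}\label{thm:alg}
The procedure stops after at most $L(\bar t+1)$ steps and runs in time polynomial in $L$ and $D$. A schedule exists if and only if the final label $t_i$ is finite, and in that case the final labelling is a schedule.\hfill$\Box$
\end{theorem}

Without tunable edges, Theorem \ref{thm:main} describes generic identifiability. At the other extreme it tells whether $G_{ji}$ is identifiable at \emph{any} network with the given topology, and the delays drop out.

\begin{corollary}\label{cor:all}
Let all edges be tunable. Colour $\bar\Y$ black and the other nodes white, and repeat the following steps as long as possible.
\begin{itemize}
\item If an unexcited black node has exactly one white in-neighbour, colour that neighbour black.
\item If a white node cannot be reached from $\X$ by a path of white nodes, colour it black.
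\end{itemize}
There is a stable tuning at which $G_{ji}$ is identifiable if and only if $i$ remains white.\hfill$\Box$
\end{corollary}

The first step is the zero forcing rule \cite{AIM08}, and related graph reductions are used in \cite{WTC20} to certify identifiability at all nonzero values. Here a black node $i$ certifies that identifiability fails at all nonzero values.

\begin{remark}
If tunable modules may also be switched off, Theorems \ref{thm:main} and \ref{thm:alg} hold with S3 and R2 omitted. The proofs use S3 and R2 only to deal with the requirement $C_{vu}\ne0$.
\end{remark}

\section{Discussion on the limits of tuning}\label{sec:disc}
Modules that are generically identifiable one at a time are also generically identifiable together. Under tuning this fails, since different modules may call for incompatible tunings. In the next theorem, $\exists\R$ is the class of problems that reduce in polynomial time to the real solvability of polynomial equations and inequalities.

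\begin{theorem}\label{thm:several}
Consider acyclic networks in which all edges are tunable and all $d_{vu}=1$. Given $J\subseteq\Y$, the problem of deciding whether one stable tuning makes all $G_{ji}$, $i\in J$, identifiable is
\begin{enumerate}
\item solvable in polynomial time for $|J|=1$;
\item NP-complete for $|J|=2$;
\item $\exists\R$-complete for $|J|=3$.\hfill$\Box$
\end{enumerate}
\end{theorem}

For one module, the running time in Theorem \ref{thm:alg} is polynomial in $D$ rather than in $\log D$. A test polynomial in $L$ and $\log D$ would also solve mean payoff games in polynomial time.

\begin{proposition}\label{prop:game}
With delays written in binary, deciding the winner of a mean payoff game reduces in polynomial time to deciding whether an acyclic network has a schedule.\hfill$\Box$
\end{proposition}

Finally, Theorem \ref{thm:main} is an existence result, and the tuning depends on the plant. When there is no path from $j$ to $\Y$, the matrix $\check T$ does not involve row $j$ of $G$, so the tuning can be chosen without knowing that row. In all cases its success can be verified from $T$ by \eqref{eq:rank}. An inexact tuning still gives a bound. If $G'$ belongs to a model with the same $T$, then $\sum_{k\in\Y}(G'_{jk}-G_{jk})w_k=0$ for every solution $w$ of \eqref{eq:node}. At a frequency where the other modules of the row are known to within $\gamma$, it follows that
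\[
|G'_{ji}-G_{ji}|\le\gamma\sum_{k\in\bar\Y}|w_k/w_i|.
\]

\section{Conclusions}
Exceptional module values can create identifiability of a single module. For fully measured networks with a generic plant and a delay in every loop, a causal tuning can enforce the rank condition exactly when a schedule exists, and the tuning can then be stable on a nonempty open set of plants. Schedules are found in polynomial time for bounded delays, whereas tuning for two modules at once is already NP-hard.

\appendix
\subsection{Leading coefficients}
Write $\rho_v=w_v-\sum_uP_{vu}w_u$, so that \eqref{eq:node} becomes
\begin{equation}\label{eq:res}
\rho_v=\textstyle\sum_uC_{vu}w_u,\qquad v\notin\X.
\end{equation}
Given a labelling and a node $v\notin\X$ with $a_v<\infty$, define the linear form
\[
\ell_v(\eta)=\textstyle\sum_{u\in N(v)}(I-p)_{vu}\,\eta_u,\qquad\eta\in\R^{\A}.
\]
Suppose that $\delta(w_u)\ge t_u$ for all $u$, and let $\eta_u$ be the coefficient of $z^{-t_u}$ in the expansion of $w_u$ at infinity. Then $\delta(\rho_v)\ge a_v$, and the coefficient of $z^{-a_v}$ in $\rho_v$ is $\ell_v(\eta)$.

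\begin{lemma}\label{lem:lead}
Let the plant be regular, let $w$ satisfy \eqref{eq:node} for some tuning, and let $t$ be a labelling with $\delta(w_u)\ge t_u$ for all $u$.
\begin{enumerate}
\item If $S$ is a minimal set violating S2, then $\delta(w_u)>t_u$ for all $u\in N(S)$.
\item If $v$ violates S3 through the edge $u\to v$, then $w_u=0$.
\end{enumerate}
\end{lemma}

\emph{Proof.} 1) For $v\in S$, equation \eqref{eq:res} gives $\delta(\rho_v)\ge b_v>a_v$, so $\ell_v(\eta)=0$. Each $N(v)$ is nonempty, and each nonempty proper subset $S'$ of $S$ has $|N(S')|>|S'|$. Hence $|N(S)|=|S|$, and Hall's theorem gives a perfect matching between $S$ and $N(S)$. By regularity, the square system $\ell_v(\eta)=0$, $v\in S$, is nonsingular. So $\eta$ vanishes on $N(S)$.

2) Since $a_v=\infty$ we have $\rho_v=0$, and \eqref{eq:res} reduces to $C_{vu}w_u=0$.\hfill$\Box$

By Hall's theorem, S2 is equivalent to the following matching property.
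\begin{itemize}
\item[M.] For each $u\in\A$ there is an injective map $\mu:\Q\to\A\setminus\{u\}$ with $\mu(v)\in N(v)$ for all $v\in\Q$.
\end{itemize}
To obtain S2 for a set $S$ from M, choose $u\in N(S)$.

\subsection{Proof of Theorem \ref{thm:main}}
\textbf{Necessity, part 1):}
Suppose that a regular plant and a tuning have an isolating signal $w$. Multiply $w$ by a power of $z^{-1}$ to make it proper, and put $t_v=\delta(w_v)$. Then S1 holds by \eqref{eq:iso}. A violation of S2 or S3 would contradict Lemma \ref{lem:lead}. So $t$ is a schedule.

\textbf{Sufficiency, part 2):}
Let $t$ be a schedule and let $P$ be regular. We construct a tuning and an isolating signal with $\delta(w_v)=t_v$ for all $v$.

\emph{Step 1: leading coefficients.}
Let $M$ be the $\Q\times\A$ matrix with rows $\ell_v$. By property M and regularity, it has full row rank, also after any one column is deleted. Hence no coordinate $\eta_u$ vanishes identically on $\ker M$.

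Let $v\notin\X\cup\Q$ have $a_v<\infty$. By S2, the sets $N(v')$, $v'\in\Q\cup\{v\}$, satisfy Hall's condition. By regularity $\ell_v$ is then independent of the rows of $M$, so it does not vanish identically on $\ker M$.

A real vector space is not a finite union of proper subspaces. We can therefore fix $\eta\in\ker M$ at which all coordinates and all these forms $\ell_v$ are nonzero.

\emph{Step 2: the modules that are fixed in advance.}
For each $v\notin\X\cup\Q$ with $b_v<\infty$, choose a tunable edge that attains $b_v$ and call it the \emph{pivot} of $v$. Take an integer $n$ larger than $D$ and than all finite $t_v$ and $a_v$. On every tunable edge $u\to v$ that is not a pivot, put
\[
C_{vu}=z^{-un},
\]
where $u\in\{1,\ldots,L\}$ is the number of the tail. This fixes the rows of $G$ indexed by $\Q$.

\emph{Step 3: the signal.}
Define
\[
\tilde M_{vu}(z)=z^{a_v-t_u}(I-G)_{vu},\qquad v\in\Q,\ u\in\A.
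\]
This matrix is proper. Its tunable entries vanish at infinity because $n>a_v$, so $\tilde M(\infty)=M$. Choose a set $B$ of columns for which $M_B$ is square and nonsingular. Put $x_u=\eta_u$ for $u\in\A\setminus B$ and
\begin{equation}\label{eq:x}
x_B=-\tilde M_B^{-1}\tilde M_{\A\setminus B}\,\eta_{\A\setminus B}.
\end{equation}
If $\Q$ is empty, then $B$ is empty and $x=\eta$. The vector $x$ is proper and $x(\infty)=\eta$. Put $w_u=z^{-t_u}x_u$ on $\A$ and $w_u=0$ elsewhere. Then $\delta(w_u)=t_u$, so \eqref{eq:iso} holds. Since $\tilde Mx=0$, equation \eqref{eq:node} holds on $\Q$.

\emph{Step 4: the pivots.}
Let $v\notin\X\cup\Q$, so that $a_v\ge b_v$. If $b_v=\infty$, all terms in \eqref{eq:res} are zero. Otherwise let $u\to v$ be the pivot, and enforce \eqref{eq:res} by
\begin{equation}\label{eq:pivot}
C_{vu}=\frac{\rho_v-\sum_{u'\ne u}C_{vu'}w_{u'}}{w_u}.
\end{equation}
The numerator has delay at least $b_v=t_u+d_{vu}$, so $\delta(C_{vu})\ge d_{vu}$.

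It remains to show that the numerator is nonzero. If $a_v<\infty$, then $\delta(\rho_v)=a_v$ by Step 1, whereas the other terms have delay at least $n>a_v$. If $a_v=\infty$, then $\rho_v=0$, and by S3 the sum contains a nonzero term. Its nonzero terms have the distinct delays $u'n+t_{u'}$, so they cannot cancel. Thus $C$ is a tuning and $w$ is an isolating signal.

\textbf{Stability, part 3):}
Let $RH_\infty$ be the normed ring of stable proper rational functions. Its units form an open set on which inversion is continuous.

In the construction above, the functions $\det\tilde M_B$, $x_u$ for $u\in\A$, and $\det(I-G)$ are finite and nonzero at infinity. Replace $z$ by $\lambda z$ everywhere. This preserves all equations and delays, and divides all poles and zeros by $\lambda$. For large $\lambda$, all modules therefore lie in $RH_\infty$ and the listed functions are units.

Now replace $P(\lambda z)$ by a nearby stable plant $P'$. Keep $B$, $\eta_{\A\setminus B}$ and the non-pivot modules, and recompute \eqref{eq:x} and \eqref{eq:pivot}, with $\lambda z$ in place of $z$ in all explicit powers. The plant entries of $\tilde M$ become $-(\lambda z)^{a_v-t_u}P'_{vu}$. They lie in $RH_\infty$, because $a_v-t_u\le d_{vu}$, and they depend continuously on $P'$. So $\det\tilde M_B$ remains a unit, $x$ varies continuously in $RH_\infty$, and each $x_u$ remains a unit.

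Multiply the numerator of \eqref{eq:pivot} by $(\lambda z)^{b_v}$. Since $b_v\le a_v$, each resulting term lies in $RH_\infty$ and varies continuously. Division by the unit $x_u$ gives $(\lambda z)^{d_{vu}}C_{vu}$. Hence each pivot module is stable, obeys its delay bound, varies continuously and remains nonzero. Finally $\det(I-G)$ remains a unit. The tuning is therefore stable, and $w$ is an isolating signal.\hfill$\Box$

\subsection{Proof of Proposition \ref{prop:paths}}
Fix $u\in\A$. Given $\mu$ as in M, start a backward walk at $u$ and at each terminal. From a terminal $v^-$ or a transit node $v$, step to $\mu(v)$, and stop at a source. Since $\mu$ is injective and avoids $u$, no vertex is visited twice, in the same walk or in different walks. The reversed walks are the required paths.

Conversely, suppose that the paths are given. If $v^-$, or the transit node $v$, lies on a path, let $\mu(v)$ be its predecessor. For the other transit nodes put $\mu(v)=v$. This map satisfies M.\hfill$\Box$

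\subsection{Proof of Theorem \ref{thm:alg}}
Each step raises a label, and each label can be raised at most $\bar t+1$ times. By M, bipartite matching tests whether a subset of $\Q$ contains a violating set. Deleting nodes one at a time while this remains true produces a minimal violating set. This proves the bounds on the running time.

The final labelling satisfies S2 and S3 and is infinite on $\bar\Y$. So it is a schedule if $t_i<\infty$.

Conversely, let $t^*$ be a schedule, shifted so that its least label is zero. If two consecutive finite label values differ by more than $D+1$, lower all finite labels above the gap by one. This changes no comparison between numbers $t^*_u+d$ and $t^*_{u'}+d'$ with $0\le d,d'\le D$. So $\Q$ and the sets $N(v)$ are unchanged, and we still have a schedule. By repetition we may assume that all finite labels are at most $\bar t$.

The proof of Theorem \ref{thm:main} provides a regular plant, a tuning and an isolating signal with $\delta(w_v)=t^*_v$. Initially $t\le t^*$. By Lemma \ref{lem:lead}, this inequality is preserved by R2 and by the increments in R1. If a label exceeds $\bar t$, the corresponding label of $t^*$ is infinite, so replacing it by $\infty$ also preserves the inequality. Hence $t_i\le t_i^*<\infty$ at the end.\hfill$\Box$

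\subsection{Proof of Corollary \ref{cor:all}}
The only plant is $P=0$, which is regular. By Theorem \ref{thm:main}, a stable tuning as required exists if and only if a schedule exists.

Here $a_v=t_v$, and $N(v)=\{v\}$ for active $v\notin\X$. So S2 says that $t_v\ge b_v$ for all $v\notin\X$. From an active node, step backwards along edges that attain $b_v$. Cycles have positive delay, so this walk ends in $\X$. Conversely, if every node of a set $\A$ is reached from $\X$ within $\A$, the least delays of such paths give labels on $\A$ that satisfy S2.

Call a set \emph{feasible} if it avoids $\bar\Y$, has this reachability property, and no unexcited node outside it has exactly one in-neighbour in it. The active sets of schedules are then the feasible sets that contain $i$. By induction, neither colouring step blackens a node of a feasible set. The final white set is feasible, so it is the largest feasible set.\hfill$\Box$

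\subsection{Proof of Theorem \ref{thm:several}}
Part 1) follows from Corollary \ref{cor:all}.

\textbf{Reduction to real vectors:}
We claim that the required tuning exists if and only if there are vectors $W_v\in\R^J$ and nonzero real numbers $g_{vu}$ on the edges such that $(W_i)_{i\in J}$ is a basis, $W_k=0$ for $k\in\Y\setminus J$, and
\begin{equation}\label{eq:vec}
W_v=\textstyle\sum_{u\to v}g_{vu}W_u,\qquad v\notin\X.
\end{equation}
Given a tuning and isolating signals $w^{(i)}$, $i\in J$, evaluate them at a real point that avoids all poles and the zeros of the modules and of the $w^{(i)}_i$. This gives $g$ and $W$.

Conversely, change coordinates so that $W_i$ is the $i$th unit vector for $i\in J$, and number the nodes in topological order. Put $G_{vu}=g_{vu}z^{u-v}$ and $w^{(i)}_v=z^{-v}(W_v)_i$. This gives a stable tuning and the isolating signals.

\textbf{Membership:}
The claim shows that the problem is in $\exists\R$. Equation \eqref{eq:vec} can be met with nonzero coefficients if and only if each vector occurring in it lies in the span of the other vectors occurring in it. In the plane, this depends only on which vectors are zero and which are parallel. For $|J|=2$ we may therefore take each $W_v$ to be $0$ or $(1,s)$ with $s\in\{1,\ldots,L\}$. This is a certificate that can be checked in polynomial time.

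\textbf{Encoding span constraints:}
Take a set of vector variables containing $J$, and a list of constraints $W_x\in\operatorname{span}\{W_y:y\in S\}$ with $x\notin S$. Make each variable $y$ an excited node, and add an unexcited twin $y'$ with the single incoming edge $y\to y'$. For each constraint add an unexcited node $k$ whose in-neighbours are $x$ and all $y,y'$ with $y\in S$. Let $\Y$ consist of $J$ and the nodes $k$, and add a sink $j$ with in-neighbours $\Y$. The equation at $k$ is
\[
0=g_{kx}W_x+\textstyle\sum_{y\in S}(g_{ky}+g_{ky'}g_{y'y})W_y.
\]
Each bracket can take any real value with all $g$ nonzero. So the tuning exists if and only if the constraints have a solution in which $(W_i)_{i\in J}$ is a basis.

\textbf{Two modules:}
Set splitting asks for a red and blue colouring of a finite set such that each of a given list of subsets contains both colours. It is NP-complete \cite{GJ79}. Let $J=\{1,2\}$. For each element $s$ introduce variables $x_s,y_s,u_s$ and require
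\begin{gather*}
W_{x_s}\in\operatorname{span}\{W_1\},\qquad W_{y_s}\in\operatorname{span}\{W_2\},\\
W_{x_s},W_{y_s}\in\operatorname{span}\{W_{u_s}\}.
\end{gather*}
For each listed subset $F$ require
\[
W_1\in\operatorname{span}\{W_{x_s}\}_{s\in F},\qquad W_2\in\operatorname{span}\{W_{y_s}\}_{s\in F}.
\]
In a solution, $W_{x_s}$ and $W_{y_s}$ are never both nonzero. Colouring $s$ red exactly when $W_{x_s}\ne0$ therefore splits every $F$. Conversely, given a splitting, take $(W_{x_s},W_{y_s},W_{u_s})$ equal to $(W_1,0,W_1)$ for red $s$ and to $(0,W_2,W_2)$ for blue $s$.

\textbf{Three modules:}
Given a matroid of rank three, it is $\exists\R$-complete to decide whether there are vectors in $\R^3$ whose independent triples are exactly its bases \cite{KMM24}. Let $J=\{1,2,3\}$ and add a variable for each element of the matroid. For each basis, require that $W_1,W_2,W_3$ lie in the span of its three vectors. For each other triple, require that its vectors lie in the span of two new variables. These constraints express independence and dependence respectively, so they are solvable exactly when the matroid is representable.\hfill$\Box$

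\subsection{Proof of Proposition \ref{prop:game}}
In a mean payoff game, a minimizer and a maximizer move a token forever along the edges $(x,y)$ of a finite graph with integer weights $c_{xy}$. We use the following characterization \cite{BCD11,AGG12}. The minimizer can keep the long-run average weight at most zero from position $i$ if and only if there are labels in $\{0,1,\ldots\}\cup\{\infty\}$, with $t_i<\infty$, that satisfy the inequalities
\begin{equation}\label{eq:game}
t_x\ge\min_{y\in S}(t_y+c_{xy}).
\end{equation}
A position $x$ of the minimizer has one inequality, with $S$ the set of its successors. A position of the maximizer has one inequality for each successor $y$, with $S=\{y\}$.

Put $h=1+\max|c_{xy}|$. Make each position $y$ an excited node, and add a twin $y'$ with a plant edge $y\to y'$ of delay $1$. For each inequality \eqref{eq:game}, add two nodes $v$ and $k$ with
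\begin{itemize}
\item tunable edges $y\to v$ and $y'\to v$ of delay $h+c_{xy}$, for all $y\in S$;
\item plant edges $v\to k$ of delay $1$ and $x\to k$ of delay $h+1$.
\end{itemize}
Let $\bar\Y$ consist of the nodes $k$, and join $\Y=\bar\Y\cup\{i\}$ to a new sink $j$ by plant edges of delay $1$. Only the positions are excited, and the network is acyclic.

In a schedule, S2 applied to the single nodes $y'$, $k$ and $v$ gives
\[
t_{y'}=t_y+1,\qquad t_v=t_x+h,\qquad t_v\ge b_v.
\]
Together these imply \eqref{eq:game}.

Conversely, extend a solution of \eqref{eq:game} by $t_{y'}=t_y+1$, $t_v=t_x+h$, $t_k=\infty$ and $t_j=t_i+1$. The nodes $v$ are then not constrained. For each constrained node, the set $N(\cdot)$ consists of a position and of one node that occurs for no other constrained node, namely $y'$, $v$ or $j$. So S2 holds. Tunable edges from active nodes come in pairs, so S3 holds. The labelling is therefore a schedule.\hfill$\Box$

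\end{document}
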